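\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mcal}{\mathcal{M}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Rmn}{\Rbb^{m\times n}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\KLS}{\Retr^{\mathrm{KLS}}}
\newcommand{\KSL}{\Retr^{\mathrm{KSL}}}
\newcommand{\ORTH}{\Retr^{\mathrm{ORTH}}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof that the KLS step \\ is a second-order retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
S\'eguin, Ceruti and Kressner proved that one step of the unconventional integrator for dynamical low-rank approximation, with forward Euler substeps, defines a second-order retraction on the manifold of fixed-rank matrices. They named it the KLS retraction. Their proof passes through an explicit formula for the orthographic retraction and a comparison with geodesics. We give a direct proof that needs neither. It consists of a one-line identity, which writes the relevant part of the residual as a product of three factors that vanish with the increment. For small tangent increments, the same identity recovers the agreement with the orthographic retraction up to a fourth-order error. As a complement, we show by examining the residual that the KLS step for Tucker tensors of fixed multilinear rank is also a second-order retraction. All estimates are local, with constants that depend on the base point.
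\end{abstract}

\section{Introduction}\label{s:intro}

This note studies the geometry of a single time step in dynamical low-rank approximation (DLRA)~\cite{kochLubich}. In DLRA, the solution of a large matrix differential equation is approximated by a curve on the manifold of rank-$r$ matrices. An explicit integrator must then turn a point $X$ of the manifold and an increment $Z$ into a new point of the manifold close to $X+Z$. In Riemannian optimization, this is the task of a retraction~\cite{boumalBook}. Retractions of second order are of particular use, since they allow one to prescribe the acceleration of a curve as well as its velocity.

Two DLRA integrators are known to have this property. Absil and Oseledets~\cite[Theorem 3.3]{absilOseledets} established it for the projector-splitting (KSL) integrator of Lubich and Oseledets~\cite{lubichOseledets}. S\'eguin, Ceruti and Kressner~\cite[Proposition 1]{sck} established it for the unconventional (KLS) integrator of Ceruti and Lubich~\cite{cerutiLubich}, also called the basis-update and Galerkin (BUG) integrator. The second result is the subject of this note. The only proof known to us, that of~\cite{sck}, follows the strategy of~\cite{absilOseledets}. It takes the closed form of the orthographic retraction from~\cite{absilOseledets}, computes the difference between the core matrices of the two updates, and differentiates this difference along a ray. It then concludes with two results of Absil and Malick~\cite{absilMalick}: the orthographic retraction has second order, and second-order retractions are characterized by their distance to the exponential map.

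We show that none of these steps is needed. The second-order property concerns only the \emph{tangential} part of the residual $X+Z-\KLS_X(Z)$, and this part can be factorized directly; see~\eqref{eq:key}. The factorization contains no matrix inverse and holds even if $Z$ is not tangent. The comparison with the orthographic retraction, which was the starting point in~\cite{sck}, becomes a corollary.

The ingredients of the factorization are standard. The projector form of the KLS step and the two relations~\eqref{eq:KL} are immediate from the algorithm of~\cite{cerutiLubich}. They are stated explicitly by Zhang~\cite[Eq.~(2.2)]{zhang}, who uses them to bound the error of the step by the error of the increment, extending work of Zhang and Hu~\cite{zhangHu} on the KSL scheme. Checking the order of a retraction through its ambient Taylor expansion is also customary; see, e.g.,~\cite{vandereycken}. Our contribution is the factorization itself and the resulting proof.

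\paragraph{Outline} Section~\ref{s:prelims} fixes the notation and recalls the KLS step. The proof is given in Section~\ref{s:main}, followed by its consequences for the orthographic and KSL retractions. Section~\ref{s:tucker}, which is not needed for the matrix case, treats Tucker tensors. Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelims}

\subsection{Differential geometry}

Let $\mcal$ be a smooth embedded submanifold of a Euclidean space, with the induced metric. We write $\Pi(x)$ for the orthogonal projection onto the tangent space $T_x\mcal$. The intrinsic acceleration of a curve $\sigma$ on $\mcal$ is $\ddot\sigma=\Pi(\sigma)\sigma''$, where primes denote derivatives in the ambient space~\cite[Chapter 5]{boumalBook}. All $O(\cdot)$ estimates refer to a fixed base point and an increment tending to zero.

\paragraph{Manifold of rank-$r$ matrices.} For $1\le r\le\min\{m,n\}$, let $\mcal_r\subset\Rmn$ be the manifold of matrices of rank $r$, with the Frobenius norm $\norm{\cdot}$. Given a compact SVD $X=U_0\Sigma_0V_0^\top\in\mcal_r$, set $P_0=U_0U_0^\top$ and $Q_0=V_0V_0^\top$. For any orthogonal projector $P$, we abbreviate $P^\perp=I-P$. The tangent space projection is~\cite{kochLubich}
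\begin{equation}\label{eq:tangent}
\Pi(X)Z=Z-P_0^\perp ZQ_0^\perp=P_0Z+P_0^\perp ZQ_0 .
\end{equation}

\paragraph{Retractions.} Consider a smooth map $(x,v)\mapsto\Retr_x(v)\in\mcal$, defined near the zero section of the tangent bundle, with $\Retr_x(0)=x$. It is a \emph{retraction} if each curve $\sigma(t)=\Retr_x(tv)$ satisfies $\sigma'(0)=v$. It is of \emph{second order} if, in addition, $\Pi(x)\sigma''(0)=0$. We use this definition in the following form.

\begin{lemma}\label{lem:criterion}
Let $\Retr$ be a smooth map as above such that, for every $x\in\mcal$,
\[
\Pi(x)\big(x+v-\Retr_x(v)\big)=O(\norm{v}^k),\qquad v\in T_x\mcal .
\]
If $k\ge2$, then $\Retr$ is a retraction. If $k\ge3$, it is of second order.
\end{lemma}

\begin{proof}
We have $\Pi(x)(\sigma(t)-x)=tv+O(|t|^k)$. Comparing Taylor coefficients gives $\Pi(x)\sigma'(0)=v$ and, if $k\ge3$, also $\Pi(x)\sigma''(0)=0$. Finally, $\Pi(x)\sigma'(0)=\sigma'(0)$ because $\sigma$ lies on $\mcal$.
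\end{proof}

\subsection{The KLS step}

Algorithm~\ref{alg:kls} states the KLS step for an increment $Z\in\Rmn$. For a tangent vector $Z=U_0MV_0^\top+U_{\mathrm p}V_0^\top+U_0V_{\mathrm p}^\top$ with $U_0^\top U_{\mathrm p}=V_0^\top V_{\mathrm p}=0$, the two matrices to be orthonormalized are $U_0(\Sigma_0+M)+U_{\mathrm p}$ and $V_0(\Sigma_0+M)^\top+V_{\mathrm p}$. The procedure is therefore that of~\cite[Algorithm 3]{sck}. We omit the optional final SVD of $\Sigma_1$, which does not change the returned matrix.

\begin{algorithm}[ht]
\caption{KLS step}\label{alg:kls}
\textbf{Input:} $X=U_0\Sigma_0V_0^\top\in\mcal_r$, increment $Z$.
\begin{algorithmic}[1]
\State (K-step) $U_1S_U=(X+Z)V_0$ with $U_1\in\Rbb^{m\times r}$ orthonormal;
\State (L-step) $V_1S_V=(X+Z)^\top U_0$ with $V_1\in\Rbb^{n\times r}$ orthonormal;
\State (S-step) $\Sigma_1=U_1^\top(X+Z)V_1$;
\State \Return $U_1\Sigma_1V_1^\top=:\KLS_X(Z)$.
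\end{algorithmic}
\end{algorithm}

With $A=X+Z$, $P=U_1U_1^\top$ and $Q=V_1V_1^\top$, the output is
\[
\KLS_X(Z)=PAQ,
\]
and the K-step and the L-step give, respectively,
\begin{equation}\label{eq:KL}
P^\perp AQ_0=0,\qquad P_0AQ^\perp=0 .
\end{equation}

\section{The KLS retraction}\label{s:main}

We can now prove the result of~\cite[Proposition 1]{sck}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:kls} defines a second-order retraction on $\mcal_r$. More precisely, $(X,Z)\mapsto\KLS_X(Z)$ is a smooth map from a neighborhood of $\mcal_r\times\{0\}$ in $\mcal_r\times\Rmn$ to $\mcal_r$, with $\KLS_X(0)=X$ and
\begin{equation}\label{eq:cubic}
\Pi(X)\big(X+Z-\KLS_X(Z)\big)=O(\norm{Z}^3),\qquad Z\in\Rmn .
\end{equation}
\end{theorem}

\begin{proof}
The matrices $AV_0$ and $A^\top U_0$ have the same ranges as $AX^\top$ and $A^\top X$. The latter have rank at most $r$, with equality at $Z=0$ and hence nearby. On matrices of rank $r$, the projector onto the range is smooth, being locally $B(B^\top B)^{-1}B^\top$ for a fixed selection $B$ of $r$ columns. Thus, near $Z=0$, the matrices $P$, $Q$ and $PAQ$ are smooth functions of $(X,Z)$ alone. At $Z=0$ they equal $P_0$, $Q_0$ and $X$. In particular, $PAQ$ has rank exactly $r$ nearby.

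Let $E=A-PAQ$ be the residual. Using in turn the two relations~\eqref{eq:KL} and $P_0^\perp X=0$, we obtain
\begin{equation}\label{eq:key}
EQ_0=PAQ^\perp Q_0=PP_0^\perp AQ^\perp Q_0=(PP_0^\perp)\,Z\,(Q^\perp Q_0).
\end{equation}
Each of the three factors on the right is smooth and vanishes at $Z=0$, so $EQ_0=O(\norm{Z}^3)$. The algorithm is symmetric under transposition, so also $P_0E=O(\norm{Z}^3)$. By~\eqref{eq:tangent} this is~\eqref{eq:cubic}, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{Comparison with the orthographic retraction}

The proof in~\cite{sck} also shows that $\KLS_X(tZ)$ and the orthographic retraction of $tZ$ differ by $o(t^3)$. This follows from~\eqref{eq:key} as well, without a formula for the orthographic retraction.

On any embedded submanifold $\mcal$, let $\varphi_x(y)=\Pi(x)(y-x)$ for $y\in\mcal$. By definition, $\ORTH_x(v)$ is the solution $y\in\mcal$ of $\varphi_x(y)=v$ closest to $x+v$. The differential of $\varphi_x$ at $x$ is the identity, so $\varphi_x$ has a smooth local inverse. For small $v$ this inverse is $\ORTH_x$, as noted in~\cite{absilOseledets}: any solution at least as close to $x+v$ as $\varphi_x^{-1}(v)$ lies near $x$, where $\varphi_x$ is injective. Since $\varphi_x^{-1}$ is locally Lipschitz, all small $v\in T_x\mcal$ and all $y\in\mcal$ near $x$ satisfy
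\begin{equation}\label{eq:chart}
\norm{\ORTH_x(v)-y}\le C\norm{v-\varphi_x(y)}=C\norm{\Pi(x)(x+v-y)},
\end{equation}
with a constant $C$ depending on $x$.

\begin{corollary}\label{cor:orth}
For $X\in\mcal_r$ and $Z\in T_X\mcal_r$, we have $\KLS_X(Z)=\ORTH_X(Z)+O(\norm{Z}^4)$.
\end{corollary}

\begin{proof}
A tangent vector satisfies $P_0^\perp Z=P_0^\perp ZQ_0$. Identity~\eqref{eq:key} therefore gains a fourth factor that vanishes at $Z=0$:
\[
EQ_0=(PP_0^\perp)\,Z\,(Q_0Q^\perp)(Q^\perp Q_0)=O(\norm{Z}^4).
\]
The same bound holds for $P_0E$ by transposition, and hence for $\Pi(X)E$. Now apply~\eqref{eq:chart}.
\end{proof}

The exponent four cannot be improved in general. For $X=\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$ and $Z=\left[\begin{smallmatrix}0&t\\t&0\end{smallmatrix}\right]$, one finds
\[
\ORTH_X(Z)=\begin{bmatrix}1&t\\t&t^2\end{bmatrix},\qquad
\KLS_X(Z)=\Big(1-\frac{t^4}{(1+t^2)^2}\Big)\begin{bmatrix}1&t\\t&t^2\end{bmatrix}.
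\]

\subsection{The KSL retraction}

A similar factorization recovers the second-order property of the KSL step, due to~\cite{absilOseledets}. This step returns $\KSL_X(Z)=PA$, with the same $P$ as above~\cite[Eq.~(2.3) and Proposition 2.1]{zhangHu}. Smoothness and the rank condition follow as in Theorem~\ref{thm:main}. The residual $E=P^\perp A$ satisfies $EQ_0=0$ by~\eqref{eq:KL}. For tangent $Z$ we have $AQ_0^\perp=ZQ_0^\perp=P_0ZQ_0^\perp$, so that
\[
P_0E=P_0P^\perp AQ_0^\perp=(P_0P^\perp)(P^\perp P_0)\,ZQ_0^\perp=O(\norm{Z}^3).
\]
Lemma~\ref{lem:criterion} gives the claim.

\section{The KLS retraction for Tucker tensors}\label{s:tucker}

The conclusion of~\cite{sck} leaves open whether the link between the KLS step and the orthographic retraction persists for tensors, where no formula for the latter was available. Working with the residual requires no such formula. We carry this out for the Tucker format.

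Let $\mcal\subset\Rbb^{n_1\times\dots\times n_d}$ be the set, assumed nonempty, of tensors $X$ whose mode-$i$ unfolding $X_{(i)}$ has rank $r_i$ for $i=1,\dots,d$. It is an embedded submanifold. At a point with Tucker decomposition $X=S\times_1W_1\cdots\times_dW_d$, its tangent vectors are of the form~\cite{kochLubichTensor}
\begin{equation}\label{eq:tuckerTangent}
\delta S\times_1W_1\cdots\times_dW_d+\sum_{i=1}^d S\times_i\delta W_i\times_{j\ne i}W_j .
\end{equation}
Let $P_{0,i}$ and $Q_{0,i}$ be the orthogonal projectors onto the column and row spaces of $X_{(i)}$. For $A=X+Z$, let $P_i$ be the orthogonal projector onto the range of $A_{(i)}Q_{0,i}$. We let $P_{0,i}$ and $P_i$ act on tensors along mode $i$, and define
\begin{equation}\label{eq:tuckerKLS}
\KLS_X(Z)=\pcal A,\qquad \pcal=P_1\cdots P_d .
\end{equation}
This is one step of the Tucker integrator of~\cite[\S 5]{cerutiLubich} with the same increment $Z$ in all substeps.

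\begin{proposition}\label{prop:tucker}
The map~\eqref{eq:tuckerKLS} defines a second-order retraction on $\mcal$. For $Z\in T_X\mcal$, it satisfies $\KLS_X(Z)=\ORTH_X(Z)+O(\norm{Z}^3)$.
\end{proposition}

\begin{proof}
Smoothness, the rank conditions and $\KLS_X(0)=X$ follow as in Theorem~\ref{thm:main}, with $A_{(i)}X_{(i)}^\top$ in place of $AX^\top$. Set
\[
\pcal_0=P_{0,1}\cdots P_{0,d},\qquad \pcal_i=P_i\prod_{j\ne i}P_{0,j},\quad i=1,\dots,d .
\]
The first term in~\eqref{eq:tuckerTangent} lies in the range of $\pcal_0$, and the mode-$i$ unfolding of the $i$th summand has its rows in the range of $Q_{0,i}$. Hence a tensor $G$ is normal at $X$ whenever $\pcal_0G=0$ and $G_{(i)}Q_{0,i}=0$ for all $i$. By linearity and finite dimension, there is a constant $C$, depending on $X$, such that
\begin{equation}\label{eq:tuckerBound}
\norm{\Pi(X)G}\le C\Big(\norm{\pcal_0G}+\sum_{i=1}^d\norm{G_{(i)}Q_{0,i}}\Big)\quad\text{for all }G .
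\end{equation}

Let $E=A-\pcal A$. The definition of $P_i$ gives $P_i^\perp E_{(i)}Q_{0,i}=P_i^\perp A_{(i)}Q_{0,i}=0$. Moreover, the range of $Q_{0,i}$ lies in that of $\bigotimes_{j\ne i}P_{0,j}$. Together, these facts yield $E_{(i)}Q_{0,i}=(\pcal_iE)_{(i)}Q_{0,i}$. Since $\pcal E=0$, we have $\pcal_iE=(\pcal_i-\pcal)E$ for $i=0,\dots,d$, and each $\pcal_i-\pcal$ is smooth and vanishes at $Z=0$. Thus~\eqref{eq:tuckerBound} implies
\begin{equation}\label{eq:bootstrap}
\Pi(X)E=O(\norm{Z}\,\norm{E}).
\end{equation}
We use this estimate twice. First, $E=O(\norm{Z})$ by smoothness, so~\eqref{eq:bootstrap} and Lemma~\ref{lem:criterion} show that $\KLS$ is a retraction. Taylor's theorem then gives $E=O(\norm{Z}^2)$ for tangent $Z$, and~\eqref{eq:bootstrap} improves to $\Pi(X)E=O(\norm{Z}^3)$. Both claims follow from Lemma~\ref{lem:criterion} and~\eqref{eq:chart}.
\end{proof}

\section{Conclusion}\label{s:conclusion}

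The second-order property of the KLS retraction follows from the identity~\eqref{eq:key}, which uses only the two relations enforced by the K-step and the L-step. Tangency of the increment supplies one more small factor, and this explains why the KLS and orthographic retractions agree up to a fourth-order error for matrices. For Tucker tensors we obtained agreement up to a third-order error. As in~\cite{sck}, the estimates are local and are not uniform in the smallest singular value of the base point. We have not treated tensor trains or general tree tensor networks, for which the tangential part of the residual seems a natural quantity to examine next.

\end{document}
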